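# Distributed Sensing Using Shaped Censoring: The Exact Error–Communication Tradeoff at Low Broadcast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensing agents can save communication by withholding measurements with low *Value of Information* (VoI). Mu, Chowdhary and How showed that adaptive censoring at a constant bandwidth drives the Kullback–Leibler error $e[t]$ between the shared and centralized posteriors to zero. This paper studies how small that error can be made. The setting is a fixed number of agents, unquantized broadcasts, and a regular exponential family model. The data streams are independent and each is i.i.d., with sufficient statistics of finite variance. Their laws are unknown and may differ.

For every nonincreasing bandwidth $r[t]$ with $t\,r[t]\to\infty$, a shaped VoI algorithm asymptotically meets the cumulative budget and achieves $e[t]=O(1/(t\,r[t]))$ almost surely. If also $r[t]\to0$, the bandwidth-weighted time average of $t\,r[t]e[t]$ converges almost surely to an explicit constant $\kappa$. No broadcast protocol within the same budget attains a smaller constant, even if it knows the data laws and draws inferences from silence. When $N$ agents sample the same member of a $d$-dimensional family, $\kappa=Nd^2/(4(d+2))$.

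*Key words:* Censoring, Bayesian Parameter Estimation, Event-Triggered Communication

## 1 INTRODUCTION

Teams of sensors and autonomous vehicles often need a common belief about their environment. The best such belief is the centralized Bayesian posterior, which uses every measurement taken by every agent. Maintaining it exactly requires each measurement to be relayed through the network. Consensus methods avoid relaying, but still require all agents to transmit at every step [2].

Censoring offers a cheaper alternative. In the VoI based Distributed Sensing (VoIDS) algorithm of Mu, Chowdhary and How [1], an agent buffers its measurements until they would move the shared posterior by more than a threshold $V^*$ in Kullback–Leibler (KL) divergence. For identically distributed data, they show that the step cost tends to zero and that the expected error is at most $N^2V^*$. Their main result, Theorem 6 of [1], concerns an adaptive version, A-VoIDS, which regulates the threshold to use about $c$ broadcasts per step. It states that the error tends to zero almost surely (a.s.). It gives no rate and does not say whether the broadcasts could be spent better. This paper addresses both questions.

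### 1.1 Related Work on Estimation under Communication Budgets

VoI censoring has also been used for graphical models [3] and distributed filtering [4]. For point estimation, Fellouris [5] showed that level-triggered messages preserve the centralized limit distribution at a vanishing communication rate. Sahu et al. [6] and He et al. [7] analyzed network estimators with decaying communication rates. These works do not identify the least distance to the centralized posterior that a given budget allows.

Exact constants are known for a single Wiener process with known statistics. The scalar mean square error at rate $r$ is $1/(6r)$; see Åström and Bernhardsson [8] and Guo and Kostina [9]. Nar and Başar [10] treated the standard multidimensional process. Henningsson [11] and Thelander Andrén et al. [12] obtained ellipsoidal triggers for a general covariance from a Riccati-like equation. That equation and the quartic function in Lemma 2 are taken from their work.

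A lower bound must also account for the information carried by silence. Hajek et al. [13], Lipsa and Martins [14] and Nayyar et al. [15] did so by majorization, for one sensor with known symmetric unimodal increments. Their method is adapted in the Gaussian step of Lemma 3. It does not apply directly to sufficient statistics, which are often skewed. We pass from Gaussian to general increments by Lindeberg's replacement argument, smoothing the value function in the manner of Krylov [16].

### 1.2 Motivation and Contribution

The aim is to replace the convergence statement of [1] by an optimal tradeoff. We present a Shaped VoI based Distributed Sensing (S-VoIDS) algorithm and prove the following under Assumptions 1–4.

- With a budget of $r[t]$ broadcasts per step, the error is $O(1/(t\,r[t]))$ a.s. (Theorem 2). At the constant bandwidth of [1] this is $O(1/t)$. The agents may have different laws, which need not belong to the model.
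- When $r[t]\to0$, the weighted average of $t\,r[t]e[t]$ tends to an explicit constant $\kappa$. This constant is optimal among all broadcast protocols that maintain a shared posterior (Theorems 1 and 3).
- At a constant bandwidth $c$, the upper and lower bounds on this average agree up to a factor that tends to one as $c\to0$.

Compared with [8–15], the optimality result covers several interacting agents and unknown increment laws of finite variance, and it holds on almost every sample path. The lower bound applies to VoIDS and A-VoIDS. The upper bounds concern the new trigger.

Section 2 gives the model. Section 3 develops the metric and the single agent bound. Section 4 proves the network lower bound, and Section 5 presents the algorithm that attains it. Section 6 evaluates two sensing models, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Bayesian Inference

The agents use the likelihood $p(z|\theta)=\exp\{\theta^\top T(z)-A(\theta)\}$, with $\theta$ in an open convex set $\Theta\subset\mathbb R^d$, and a prior probability density $p_0$ on $\Theta$. After $n$ measurements whose sufficient statistics sum to $y$, the posterior is

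$$\pi_{n,y}(\theta)=p_0(\theta)\exp\{\theta^\top y-nA(\theta)-\Lambda_n(y)\},$$

where $\Lambda_n(y)$ is the log normalizer. Agent $i\in\{1,\dots,N\}$ takes one measurement $z_i[t]$ at each time $t\ge1$. The centralized posterior is $\pi_{Nt,y[t]}$, where $y[t]=\sum_{u\le t}\sum_iT(z_i[u])$.

**Assumption 1** All measurements are independent. For each $i$ they are identically distributed in time, and $T(z_i[t])$ has mean $\mu_i$ and finite covariance $\Sigma_i\ne0$.

**Assumption 2** The function $A$ is smooth with positive definite Hessian. The pooled mean $\mu=N^{-1}\sum_i\mu_i$ equals $\nabla A(\theta_0)$ for some $\theta_0\in\Theta$. The density $p_0$ is continuous and positive at $\theta_0$.

Write $J=\nabla^2A(\theta_0)$. In the setting of [1], all agents sample $p(z|\theta_0)$, so $\mu_i=\mu$ and $\Sigma_i=J$. Replacing $T$ by $J^{-1/2}T$ and $\theta$ by $J^{1/2}\theta$ leaves KL divergences unchanged. **The lemmas and the proofs of the theorems use these coordinates, in which $J=I$.**

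### 2.2 Distributed Inference

**Assumption 3** Every broadcast reaches all agents without delay.

In [1] this is ensured by strong connectivity, unique labels and fast relaying.

**Definition 1** In a *protocol*, each time step consists of a predetermined finite number of rounds. In each round, every agent either stays silent or broadcasts a real vector. Its action is a measurable function of its own measurements so far, the preceding transcript, and random seeds independent of the data. The transcript records both messages and silences. The *shared posterior* $q[t]$ is a probability measure on $\Theta$ that depends measurably on the seeds and the transcript through time $t$.

The shared posterior need not be conjugate, and a protocol may be designed with knowledge of the true laws.

**Cost:** Let $M[t]$ be the number of broadcasts through time $t$. Relaying by flooding multiplies this count by $N$. The budget is $B[t]=\sum_{u\le t}r[u]$.

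**Assumption 4** The bandwidth $r[t]>0$ is deterministic and nonincreasing, and $t\,r[t]\to\infty$.

In particular, $\log t=o(B[t])$. Write $c=\lim_t r[t]\ge0$.

**Error:** As in [1], the error is the KL divergence from the shared posterior to the centralized one. Define it and its normalized average by

$$e[t]=D_{\rm KL}\big(q[t]\,\|\,\pi_{Nt,y[t]}\big),\qquad 
\bar e[t]=\frac1{B[t]}\sum_{u\le t}u\,r[u]^2\min\{e[u],1\}. \tag{1}$$

Thus $\bar e[t]$ averages $u\,r[u]e[u]$ with weights $r[u]$. The cap at 1 affects only finitely many terms when $e[t]\to0$, and it makes lower bounds stronger. Set $e[t]=\infty$ if the centralized posterior is not normalizable. By Lemma 1 and the strong law, this a.s. happens only finitely often.

## 3 VALUE OF INFORMATION METRIC

### 3.1 KL Divergence and Sufficient Statistics

The first lemma reduces posterior tracking to tracking $y[t]$.

**Lemma 1** For each $\varepsilon\in(0,1)$ there are $\rho>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $K_n=\{y:|y-n\mu|\le\rho n\}$. For $y,y'\in K_n$ the posteriors are well defined, and

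$$D_{\rm KL}(\pi_{n,y'}\|\pi_{n,y})\le(1+\varepsilon)\frac{|y-y'|^2}{2n}. \tag{2}$$

Moreover, every probability measure $q$ on $\Theta$ measurably determines a point $\hat y_n(q)$ such that

$$D_{\rm KL}(q\|\pi_{n,y})\ge(1-\varepsilon)\frac{|y-\hat y_n(q)|^2}{2n}\qquad\text{for all }y\in K_n. \tag{3}$$

**Proof** Take any sequence with $n\to\infty$ and $y_n/n\to\mu$. By the inverse function theorem, $\nabla A(\theta_n)=y_n/n$ for some $\theta_n\to\theta_0$. The posterior is proportional to $p_0e^{-nF_n}$, where

$$F_n(\theta)=A(\theta)-A(\theta_n)-\nabla A(\theta_n)^\top(\theta-\theta_n).$$

Choose $a>0$ so that the ball of radius $2a$ about $\theta_0$ lies in $\Theta$, and on it $p_0$ is bounded and $\nabla^2A\succeq I/2$. For large $n$, convexity gives

$$F_n(\theta)\ge\tfrac14|\theta-\theta_n|\min\{|\theta-\theta_n|,a\}.$$

Put $v=\sqrt n(\theta-\theta_n)$, and let $g(v)$ be $1$, $v$ or $vv^\top$. Then

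$$n^{d/2}\int g(v)\,p_0(\theta)e^{-nF_n(\theta)}d\theta\ \to\ p_0(\theta_0)\int g(v)e^{-|v|^2/2}dv .$$

Indeed, dominated convergence applies on $|\theta-\theta_n|\le a$, and the remaining region contributes at most $n^{d/2}\sup_{x\ge a}(1+nx^2)e^{-nax/4}\to0$.

Hence $n$ times the posterior covariance tends to $I$. The sequence was arbitrary, so there are $\rho,n_0$ such that $\Lambda_n$ is finite on a neighborhood of $K_n$ and its Hessian, which is the posterior covariance, satisfies

$$(1-\varepsilon)I\preceq n\nabla^2\Lambda_n\preceq(1+\varepsilon)I\quad\text{on }K_n .$$

The divergence in (2) equals $\Lambda_n(y)-\Lambda_n(y')-\nabla\Lambda_n(y')^\top(y-y')$, which proves (2).

For (3), we may assume that the divergence is finite at some point of $K_n$. The posterior at that point has an exponential moment, so the entropy inequality shows that $q$ has a finite mean $m$. On $K_n$ the divergence then equals $\Lambda_n(y)-m^\top y$ plus a constant. Let $\hat y_n(q)$ minimize $\Lambda_n(y)-m^\top y$ over $K_n$, and set $\hat y_n(q)=n\mu$ if $q$ has no mean. Nonnegativity of the divergence and strong convexity give (3). ∎

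### 3.2 Shaped Metric

Let $\Sigma\ne0$ be positive semidefinite with eigenvalues $\sigma_1,\dots,\sigma_d$. Define $s=s(\Sigma)>0$ and $P=P(\Sigma)$ by

$$\sum_{j=1}^d\sqrt{1+16\sigma_j/s^2}=d+4,\qquad P=4\big(sI+(s^2I+16\Sigma)^{1/2}\big)^{-1}. \tag{4}$$

The sum decreases strictly from $\infty$ to $d$ as $s$ grows. So the root is unique, and $s$ and $P$ are continuous in $\Sigma$. Write $\ell_b(x)=\min\{|x|^2,b\}$. The following calculation is that of [11,12].

**Lemma 2** We have

$$\operatorname{tr}(P\Sigma)=s,\qquad P\Sigma P+\tfrac s2P=I,\qquad \tfrac2{3s}I\preceq P\preceq\tfrac2sI .$$

The function $\phi(x)=\frac14(1-x^\top Px)_+^2$ satisfies

$$\tfrac12\operatorname{tr}(\Sigma\nabla^2\phi(x))=|x|^2-s/2\qquad\text{when }x^\top Px<1. \tag{5}$$

For $b\ge3s/2$, the left side of (5) is at most $\ell_b(x)-s/2$ almost everywhere in $\mathbb R^d$.

**Proof** Put $w_j=\sqrt{s^2+16\sigma_j}$. The eigenvalues of $P$ are $p_j=4/(s+w_j)$. They satisfy $\sigma_jp_j=(w_j-s)/4$ and $\sigma_jp_j^2+sp_j/2=1$. By (4), $\sum_j(w_j-s)=4s$, so $s\le w_j\le5s$. This proves the matrix statements.

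Inside the ellipsoid, differentiation gives

$$\tfrac12\operatorname{tr}(\Sigma\nabla^2\phi)=x^\top P\Sigma Px-\tfrac s2(1-x^\top Px)=|x|^2-s/2,$$

and $|x|^2\le b$ there. Outside it, $\phi=0$ and $\ell_b\ge s/2$. ∎

In the original coordinates, put $\tilde\Sigma_i=J^{-1/2}\Sigma_iJ^{-1/2}$ and define

$$s_i=s(\tilde\Sigma_i),\qquad P_i=J^{-1/2}P(\tilde\Sigma_i)J^{-1/2},\qquad S=\sum_is_i,\qquad \boxed{\ \kappa=\frac{S^2}{8N}\ } \tag{6}$$

The *shaped VoI* of an unreported deviation $x$ at agent $i$ is $Q_i(x)=x^\top P_ix$.

### 3.3 Single Agent Case

While an agent is silent, the estimate of its statistic may follow any path. The next lemma bounds the benefit of one silent period uniformly over all paths.

**Lemma 3** Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero and covariance $\Sigma\ne0$. Suppose they are adapted to a filtration, with each $\xi_t$ independent of the past. Let $s=s(\Sigma)$, $b\ge3s/2$ and $W_t=\sqrt h\,(\xi_1+\dots+\xi_t)$. For each $\varepsilon>0$ there is $h_0>0$ such that

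$$\mathbb E\sum_{t=1}^L\mathbf 1_{\{t<\tau\}}\,h\Big(\frac s2-\varepsilon-\ell_b(W_t-f_t)\Big)\le\frac14 \tag{7}$$

for all $0<h\le h_0$, all $L$, all deterministic $f_1,\dots,f_L\in\mathbb R^d$ and all stopping times $\tau\ge1$.

**Proof** Rotate coordinates so that $\Sigma$ is diagonal. Let $G$ denote convolution with $\mathcal N(0,h\Sigma)$.

*(i) A Gaussian bound.* The gradient of $\phi$ is Lipschitz, so the almost everywhere inequality of Lemma 2 can be convolved with a smooth mollifier. Apply Itô's formula to the mollified function, and then remove the mollifier. Since $\ell_b$ is Lipschitz, this gives $G\phi-\phi\le h(\ell_b-s/2+C\sqrt h)$. Therefore

$$g+G\phi\le\phi,\qquad\text{where }g=h(s/2-C\sqrt h-\ell_b). \tag{8}$$

Define

$$u_{L+1}=0,\qquad u_t=\big(g(\cdot-f_t)+Gu_{t+1}\big)_+ .$$

These functions are continuous. They have compact support because $g$ is a negative constant outside a ball. If all $f_t=0$, backward induction with (8) gives $u_t\le\phi\le1/4$.

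*(ii) Removing the path.* We show that $u_t\le1/4$ for every path. Fix a coordinate $j$. Let $\tilde f_t$ be $f_t$ with that coordinate set to zero, and define $\tilde u_t$ accordingly.

For $E\subset\mathbb R$ of finite measure, let $E^*$ be the centered interval of the same measure. Write $u\prec\tilde u$ if, on every line parallel to axis $j$, the function $\tilde u$ is a nonincreasing function of $|x_j|$ and $\int_Eu\le\int_{E^*}\tilde u$ for all $E$.

The operator $G$ preserves this relation. To see this, we use Riesz's inequality [17, Ch. 3]: for nonnegative functions on $\mathbb R$ vanishing at infinity, $\int k_1(k_2*k_3)$ does not decrease when each $k_l$ is replaced by its symmetric decreasing rearrangement $k_l^*$. If $u\prec\tilde u$ and $\gamma$ is a centered Gaussian density in coordinate $j$, then on each line

$$\int_E\gamma*u\ \le\int u^*\,(\gamma*\mathbf 1_{E^*})\ \le\int\tilde u\,(\gamma*\mathbf 1_{E^*})=\int_{E^*}\gamma*\tilde u .$$

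The second inequality holds because $\gamma*\mathbf 1_{E^*}$ is a mixture of indicators of centered intervals, and on each such interval $\int u^*\le\int\tilde u$. The function $\gamma*\tilde u$ is again symmetric decreasing. If $\sigma_j=0$, this convolution is absent. Averaging over the other coordinates also preserves $\prec$.

Now suppose $u_{t+1}\prec\tilde u_{t+1}$. On a given line put $E_1=E\cap\{u_t>0\}$. There $g(\cdot-f_t)$ is a translate of the symmetric decreasing function $g(\cdot-\tilde f_t)$. Hence

$$\int_Eu_t=\int_{E_1}\big(g(\cdot-f_t)+Gu_{t+1}\big)\le\int_{E_1^*}\big(g(\cdot-\tilde f_t)+G\tilde u_{t+1}\big)\le\int_{E^*}\tilde u_t .$$

Since $\tilde u_t$ is symmetric decreasing on the line, induction gives $u_t\prec\tilde u_t$. Shrinking $E$ to a point gives $\sup u_t\le\sup\tilde u_t$. Treating the $d$ coordinates in turn proves $u_t\le1/4$.

*(iii) General increments.* Choose $a>0$ with $da^2\le\varepsilon/2$. Let $v_t(x)=\mathbb E\,u_t(x+aZ)$, where $Z$ is standard Gaussian. Jensen's inequality gives $\mathbb E\,\ell_b(x+aZ)\le\ell_b(x)+da^2$, so

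$$v_t\ge g(\cdot-f_t)-h\varepsilon/2+Gv_{t+1}.$$

Because $0\le u_t\le1/4$, the second and third derivatives of $v_t$ are bounded in terms of $a$ and $d$ alone. Taylor's theorem gives

$$\Big|\mathbb E\,v_t(x+\sqrt h\,\xi_1)-v_t(x)-\tfrac h2\operatorname{tr}(\Sigma\nabla^2v_t(x))\Big|\le C_ah\,\mathbb E\min\{|\xi_1|^2,\sqrt h\,|\xi_1|^3\}=o(h).$$

The same holds for Gaussian increments, and both estimates are uniform in $x$, $t$, $L$ and the path. Thus, for small $h$,

$$v_t(x)\ge h\big(s/2-\varepsilon-\ell_b(x-f_t)\big)+\mathbb E\,v_{t+1}(x+\sqrt h\,\xi_1).$$

Since $v_{t+1}\ge0$, the expectation of the $t$-th term of (7) is at most

$$\mathbb E[\mathbf 1_{\{t<\tau\}}v_t(W_t)]-\mathbb E[\mathbf 1_{\{t+1<\tau\}}v_{t+1}(W_{t+1})].$$

The sum telescopes to at most $1/4$. ∎

## 4 A LOWER BOUND FOR DISTRIBUTED SENSING

The network only needs the sum of the agents' statistics. The next lemma shows that independent errors cannot cancel in that sum, even when the loss is truncated.

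**Lemma 4** For all $b,\varepsilon>0$ there is $b'=b'(N,b,\varepsilon)$ such that, for all independent random vectors $Y_1,\dots,Y_N$ and every point $w$,

$$\mathbb E\,\ell_{b'}\Big(\sum_iY_i-w\Big)\ge\sum_i\inf_f\mathbb E\,\ell_b(Y_i-f)-\varepsilon .$$

**Proof** Choose $a$ so large that $\eta=Nb/a^2$ satisfies $(N+1)\eta<1$ and $N^2b\eta\le\varepsilon$. Put $b'=(2N+1)^2a^2$. We may assume that the left side is at most $Nb$. Then $\mathbb P(|\sum_iY_i-w|\ge a)\le\eta$.

By independence and Fubini's theorem, there are points $c_i$ for which $E_i=\{|Y_i-c_i|<a\}$ has probability at least $1-\eta$. The event $E=\bigcap_iE_i$ intersects $\{|\sum_iY_i-w|<a\}$, so $|\sum_ic_i-w|<(N+1)a$. The truncation at $b'$ is therefore inactive on $E$.

The $Y_i$ remain independent given $E$, so their variances add. With $f_i=\mathbb E[Y_i|E_i]$, the left side is at least

$$\sum_i\Big(\prod_{j\ne i}\mathbb P(E_j)\Big)\mathbb E\big[|Y_i-f_i|^2\mathbf 1_{E_i}\big]\ \ge\ \sum_i\mathbb E\big[\ell_b(Y_i-f_i)\mathbf 1_E\big]\ \ge\ \sum_i\mathbb E\,\ell_b(Y_i-f_i)-N^2b\eta .\quad∎$$

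Both the lower and upper bounds use the following division of time. Put $h[t]=r[t]/S$. Given $H\ge1$, form consecutive *blocks*, each ending as soon as its sum of $h[t]$ reaches $H$. If $c<S$, the number $n[t]$ of blocks completed by time $t$ satisfies

$$\frac{B[t]}{S(H+1)}-O(1)\le n[t]\le\frac{B[t]}{SH}. \tag{9}$$

A block is *$\eta$-regular* if it contains no power of two and its first value of $h[t]$ is at most $1+\eta$ times its last. By Assumption 4, $h[t]$ is nonincreasing and eventually exceeds $1/t$. Hence only $O(\log t)=o(B[t])$ of the completed blocks are irregular.

**Theorem 1** Let Assumptions 1–3 hold. For every $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, the model and the data laws, with the following property. For every bandwidth satisfying Assumption 4 with $c<c_\varepsilon$, every protocol satisfies

$$\liminf_{t\to\infty}\Big(\frac{\bar e[t]}\kappa+\frac{M[t]}{B[t]}\Big)\ge2-\varepsilon\quad\text{a.s.} \tag{10}$$

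In particular, if $r[t]\to0$, then (10) holds with $\varepsilon=0$.

**Proof** It suffices to prove the bound $2-C\varepsilon$ for $\varepsilon<1/2$, where $C$ denotes constants depending only on $N$ and $S$. Take $H=1/\varepsilon$, $b=3S/2$, and $b'$ from Lemma 4. Choose $c_\varepsilon$ so that eventually $h[t]$ is smaller than $1$, than $\varepsilon/S$, and than each agent's $h_0$ in Lemma 3. Put $D[t]=y[t]-\hat y_{Nt}(q[t])$.

Fix a late $\varepsilon$-regular block, and condition on the seeds and all earlier measurements. Number its steps $1,\dots,L$, and let $h$ be its last value of $h[t]$. Then $H/(1+\varepsilon)\le Lh\le H+1$. Let

$$W_{i,t}=\sqrt h\sum_{u=1}^t\big(T(z_i[u])-\mu_i\big).$$

We can write $\sqrt h\,D[t]=\sum_iW_{i,t}-w_t$, where $w_t$ is a function of the transcript through step $t$. Define the block loss

$$\mathcal E=\sum_{t=1}^Lh\,\ell_{b'}\Big(\sum_iW_{i,t}-w_t\Big).$$

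Let $m_i$ count the broadcasts of agent $i$ in the block, and let $m=\sum_im_i$.

*(i) Separating the agents.* The agents' data are conditionally independent given the transcript. This is the rectangle property of communication protocols. It follows by induction on rounds, because given the preceding transcript each action depends on one agent's data only.

Apply Lemma 4 conditionally on the transcript through step $t$. Choose rational points $f_{i,t}$ that attain the infima to within $\varepsilon/N$, as measurable functions of that transcript. Then

$$\mathbb E\,\mathcal E\ge\sum_i\mathbb E\sum_{t=1}^Lh\,\ell_b(W_{i,t}-f_{i,t})-2\varepsilon Lh. \tag{11}$$

*(ii) Silent periods.* Fix $i$, and condition also on all measurements of the other agents. For $0\le u<L$, continue the actual transcript through step $u$ by keeping agent $i$ silent while the others follow the protocol. Let $f^{(u)}_t$ be the value of $f_{i,t}$ on this continuation. The whole path $(f^{(u)}_t)_{t>u}$ is determined at step $u$.

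Let $\tau$ be the first step after $u$ at which agent $i$ broadcasts. It is a stopping time for that agent's measurements, and $f_{i,t}=f_t^{(u)}$ for $u<t<\tau$. Apply Lemma 3 conditionally at step $u$, with the path $f^{(u)}_t-W_{i,u}$. Multiply by the indicator that $u=0$ or that agent $i$ broadcasts at $u$, and sum over $u$. This covers every silent step exactly once.

Each broadcasting step contributes at most $hs_i/2\le\varepsilon$. Hence

$$\mathbb E\sum_{t=1}^Lh\Big(\frac{s_i}2-\varepsilon-\ell_b(W_{i,t}-f_{i,t})\Big)\le\frac14+\Big(\frac14+\varepsilon\Big)\mathbb E\,m_i .$$

Together with (11), this gives

$$\mathbb E\big[\mathcal E+(\tfrac14+\varepsilon)m\big]\ge\big(\tfrac S2-(N+2)\varepsilon\big)Lh-\tfrac N4. \tag{12}$$

*(iii) Bounded block costs.* Inequality (12) holds for every protocol and all transcript functions $w_t$. Put $K=b'(H+1)/\varepsilon$. Apply (12) to the modified protocol that falls silent after the round in which its block count reaches $K$.

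The modified count is at most $\min\{m,K\}+N$. The modified loss equals $\mathcal E$ if $m<K$, and it never exceeds $\varepsilon K$. So it is at most $\mathcal E+\varepsilon\min\{m,K\}$. Therefore

$$\mathbb E\big[\mathcal E+(\tfrac14+2\varepsilon)\min\{m,K\}\big]\ge\big(\tfrac S2-(N+2)\varepsilon\big)Lh-N .$$

Dividing by $1+8\varepsilon$ and using $N=N\varepsilon H$ gives

$$\mathbb E\big[\mathcal E+\tfrac14\min\{m,K\}\big]\ge(S/2-C\varepsilon)H .$$

*(iv) Summing the blocks.* The last random variable is bounded by a constant, and the inequality holds conditionally on the past. The strong law for bounded martingale differences and (9) give, a.s.,

$$\sum\mathcal E+\tfrac14M[t]\ge(\tfrac12-C\varepsilon)B[t]-o(B[t]), \tag{13}$$

where the sum runs over the late regular blocks completed by time $t$.

Return to the original time index. Almost surely, for all large $u$, we have $y[u]\in K_{Nu}$ and $b'\le2Nu\,h[u]$. By (3), the term of $\mathcal E$ at time $u$ is then at most

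$$\frac{2Nu\,h[u]^2}{1-\varepsilon}\min\{e[u],1\}=\frac{u\,r[u]^2\min\{e[u],1\}}{4\kappa(1-\varepsilon)} .$$

Substituting this into (13) proves the theorem. ∎

## 5 SHAPED VoI BASED DISTRIBUTED SENSING (S-VoIDS)

### 5.1 The S-VoIDS Algorithm

S-VoIDS changes VoIDS in three ways. First, the network replaces each unreported statistic by the estimated mean of its agent, so buffers hold only prediction errors. Shared predictors are a familiar device in stream monitoring [18]. Second, buffers are evaluated by the shaped VoI. Third, the threshold is computed from the bandwidth and from estimates that are refreshed at times $1,2,4,\dots$

**Algorithm 1** S-VoIDS

1. Set $\hat y=0$ and $\hat S=1$. For each $i$, set $X_i=0$, $\hat\mu_i=0$ and $\hat P_i=I$.
2. For $t=1,2,\dots$, perform steps 3–7.
3. All agents set $\hat y\leftarrow\hat y+\sum_i\hat\mu_i$.
4. Each agent $i$ sets $X_i\leftarrow X_i+T(z_i[t])-\hat\mu_i$.
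5. If $X_i^\top\hat P_iX_i>\hat S/r[t]$, or if $t$ is a power of two, agent $i$ broadcasts $X_i$. All agents add it to $\hat y$, and agent $i$ resets $X_i$ to zero.
6. If $t$ is a power of two, all agents refresh the estimates.
7. The shared posterior is $q[t]=\pi_{Nt,\hat y}$, or the prior if this is not normalizable.

At a refresh, each agent's message also carries the empirical mean $\hat\mu_i$ and covariance $\hat\Sigma_i$ of all its statistics so far. The agents solve $\nabla A(\hat\theta)=N^{-1}\sum_i\hat\mu_i$. They compute $\hat P_i$ and $\hat S$ from (6), using $\hat\Sigma_i$ and $\hat J=\nabla^2A(\hat\theta)$. If these quantities are undefined, they keep the previous $\hat P_i$ and $\hat S$.

Let $X_i[t]$ be the buffer at the end of step $t$. In terms of the estimates used in steps 3–5 at time $t$, put

$$\delta_i[t]=\mu_i-\hat\mu_i,\qquad R_i[t]=(S/\hat S)\hat P_i .$$

Both are determined before time $t$. By the strong law and continuity, $R_i[t]\to P_i$ a.s. By construction,

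$$y[t]-\hat y[t]=\sum_iX_i[t],\qquad h[t]\,X_i[t]^\top R_i[t]X_i[t]\le1. \tag{14}$$

The next lemma controls the effect of learning the means.

**Lemma 5** Almost surely, $\sum_{u\le t}|\delta_i[u]|^2=O(\log t)$.

**Proof** Let $\xi_u$ be one coordinate of $T(z_i[u])-\mu_i$. In that coordinate, the times $2^k<u\le2^{k+1}$ contribute $\zeta_k^2$ to the sum, where $\zeta_k=2^{-k/2}\sum_{u\le2^k}\xi_u$. Put

$$Y_j=2^{-j/2}\sum_{2^{j-1}<u\le2^j}\xi_u,\qquad j\ge0 .$$

Then $\zeta_k=\sum_{j\le k}2^{(j-k)/2}Y_j$. Young's convolution inequality gives $\sum_{k\le K}\zeta_k^2\le C\sum_{j\le K}Y_j^2$.

Form $Y_j'$ from $Y_j$ by deleting the terms with $|\xi_u|>2^{j/2}$. Finite variance gives $\sum_j2^j\,\mathbb P(\xi_1^2>2^j)<\infty$, so a.s. $Y_j'=Y_j$ for all large $j$. The $Y_j'$ are independent, and

$$|\mathbb EY_j'|\le\mathbb E\xi_1^2,\qquad \mathbb E(Y_j'-\mathbb EY_j')^4\le3(\mathbb E\xi_1^2)^2+16\,\mathbb E\xi_1^2 .$$

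Kolmogorov's strong law now gives $\sum_{j\le K}(Y_j')^2=O(K)$ a.s. ∎

The following theorem holds at every admissible bandwidth, including every constant one.

**Theorem 2** Under Assumptions 1–4, S-VoIDS satisfies, a.s.,

$$\limsup_{t\to\infty}\frac{M[t]}{B[t]}\le1,\qquad\limsup_{t\to\infty}t\,r[t]\,e[t]\le6N\kappa .$$

In particular, $e[t]\to0$ a.s.

**Proof** By (14) and Lemma 2,

$$\limsup_t r[t]\,|X_i[t]|^2\le S/\lambda_{\min}(P_i)\le3Ss_i/2. \tag{15}$$

Thus $X_i[t]=o(\sqrt t)$, and both $y[t]/(Nt)$ and $\hat y[t]/(Nt)$ tend to $\mu$. By (2),

$$e[t]\le(1+o(1))\frac{|\sum_iX_i[t]|^2}{2Nt}. \tag{16}$$

The Cauchy–Schwarz inequality and (15) give $\limsup t\,r[t]e[t]\le3S^2/4=6N\kappa$.

To count broadcasts, fix $i$ and use the bounded Lipschitz function $\psi=\min\{Q_i,2\}$. Put $x_t=\sqrt{h[t]}\,X_i[t]$ and $x_0=0$. Let $x_t^-$ be the corresponding value just before step 5. With $\xi_t=T(z_i[t])-\mu_i$ and $a_t=\sqrt{h[t]}\,X_i[t-1]$,

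$$x_t^-=a_t+\sqrt{h[t]}\,(\xi_t+\delta_i[t]).$$

Since $h[t]$ is nonincreasing, $\psi(a_t)\le\psi(x_{t-1})$. By Jensen's inequality and $\operatorname{tr}(P_i\Sigma_i)=s_i$, the conditional mean of $\psi(a_t+\sqrt{h[t]}\,\xi_t)$ is at most $\psi(a_t)+s_ih[t]$. Hence

$$\psi(x_t^-)\le\psi(x_{t-1})+s_ih[t]+\Delta_t+C\sqrt{h[t]}\,|\delta_i[t]|,$$

where the $\Delta_t$ are martingale differences with $\mathbb E\Delta_t^2\le Ch[t]$.

Because $\sum_th[t]/B[t]^2<\infty$, martingale convergence and Kronecker's lemma give $\sum_{u\le t}\Delta_u=o(B[t])$ a.s. By Lemma 5 and the Cauchy–Schwarz inequality, the terms containing $\delta_i$ sum to $O(\sqrt{B[t]\log t})=o(B[t])$. Therefore

$$\sum_{u\le t}\big(\psi(x_u^-)-\psi(x_u)\big)\le\frac{s_i}SB[t]+o(B[t]).$$

Every summand is nonnegative. At a threshold crossing it is at least $1-o(1)$, since $R_i[u]\to P_i$. The refreshes add $O(\log t)$ broadcasts. Summing over $i$ proves the cost bound. ∎

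On average the error is smaller than this pointwise bound, because the buffers are nearly uncorrelated. Call a block *$\eta$-good* if it is $\eta$-regular and, on that block and for every $i$,

$$h[t]\le\eta,\qquad\|R_i[t]-P_i\|\le\eta,\qquad\sum_{t\in\text{block}}|\delta_i[t]|^2\le\eta .$$

A regular block contains no refresh, so it is known at its start whether it is good.

**Lemma 6** There is a constant $C_0$, independent of $H$, with the following property. For each $H\ge1$ and all sufficiently small $\eta>0$, on every $\eta$-good block the quantity

$$U=\sum_{t\in\text{block}}h[t]^2\Big|\sum_iX_i[t]\Big|^2$$

has conditional expectation at most $SH/4+C_0$, given the history before the block.

**Proof** Given that history, the buffers are independent random walks with resets and deterministic parameters. Consider any sequence of such parameter sets with $\eta\to0$. Let $h$ be the first value of $h[t]$ and $L$ the block length. Then $h\to0$ and $Lh\to H$.

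Scale time by $h$ and space by $\sqrt h$. By (14), we may pass to a subsequence on which the initial buffers converge to points $x_i$ with $Q_i(x_i)\le1$. The total scaled drift is at most $\sqrt{Lh\eta}\to0$. By Donsker's theorem and the Skorokhod representation [19], the scaled walks without resets can be taken to converge a.s., uniformly on bounded intervals, to independent Brownian motions with covariances $\Sigma_i$.

Let $\Gamma_i$ start at $x_i$, follow the increments of the $i$-th Brownian motion, and jump to zero whenever $Q_i=1$. If $Q_i(x)=1$, then $Q_i(x+w)>1$ for every $w\ne0$ with $x^\top P_iw\ge0$. A Brownian increment satisfies this condition with probability at least $1/2$, even when $\Sigma_i$ is singular. By Blumenthal's zero–one law, the motion without the reset therefore leaves the closed ellipsoid immediately after reaching its boundary.

It follows that the successive discrete reset times converge to those of $\Gamma_i$, of which finitely many lie in $[0,H]$. So the scaled buffers converge to $\Gamma_i$ at almost every time. They are uniformly bounded by (14), and hence

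$$\mathbb E\,U\to\mathbb E\int_0^H\Big|\sum_i\Gamma_i(u)\Big|^2du. \tag{17}$$

Let $n_i$ count the resets of $\Gamma_i$ on $[0,H]$. Each reset lowers $Q_i$ by 1, so Itô's formula gives $\mathbb E\,n_i\ge s_iH-1$. Each reset raises $\frac14(1-Q_i)^2$ by $1/4$, so Itô's formula and (5) give

$$\mathbb E\int_0^H|\Gamma_i|^2du\le\frac14+\frac{s_iH}2-\frac{\mathbb E\,n_i}4\le\frac{s_iH}4+\frac12 .$$

The first reset time $\tau_i$ satisfies $\mathbb E\tau_i\le1/s_i$, again by Itô's formula for $Q_i$. After $\tau_i$, the law of $\Gamma_i$ is symmetric about zero. Since $|\Gamma_i|^2\le b=3S/2$, we get $|\mathbb E\Gamma_i(u)|\le\sqrt b\,\mathbb P(\tau_i>u)$. By independence, for $j\ne i$,

$$\int_0^H\mathbb E[\Gamma_i^\top\Gamma_j]\,du\le b/s_i .$$

Thus the limit in (17) is at most $SH/4+C_0-1$, where $C_0=1+N/2+Nb\sum_i1/s_i$. If the lemma failed, a sequence of violating parameter sets with $\eta\to0$ would contradict (17). ∎

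The main result follows by combining the two bounds.

**Theorem 3** Let Assumptions 1–4 hold, and let $\kappa$ be given by (6).

(a) If $r[t]\to0$, then S-VoIDS satisfies

$$\frac{M[t]}{B[t]}\to1\qquad\text{and}\qquad\bar e[t]\to\kappa\qquad\text{a.s.}$$

Every protocol satisfies $\liminf_t\bar e[t]\ge\kappa$ a.s. on the event $\{\limsup_tM[t]/B[t]\le1\}$.

(b) For each $\varepsilon>0$ there is $c'_\varepsilon>0$, depending only on $\varepsilon$, the model and the data laws, such that the following holds whenever $c<c'_\varepsilon$. S-VoIDS satisfies $\limsup_t\bar e[t]\le(1+\varepsilon)\kappa$ a.s. Every protocol satisfies $\liminf_t\bar e[t]\ge(1-\varepsilon)\kappa$ a.s. on the event in (a).

**Proof** The lower bounds follow from Theorem 1. For the upper bound, choose $H\ge1$ with $4C_0/(SH)\le\varepsilon$. Take $\eta<1$ small enough for Lemma 6 and smaller than $\frac12\min_i\lambda_{\min}(P_i)$. Suppose $c<S\eta$.

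By Lemma 5 and $R_i[t]\to P_i$, a.s. all but $O(\log t)$ of the blocks completed by time $t$ are good. By (14), $U$ is bounded by a deterministic constant on good blocks, and a.s. on all sufficiently late blocks. Lemma 6, the strong law for bounded martingale differences and (9) give

$$\sum_{u\le t}h[u]^2\Big|\sum_iX_i[u]\Big|^2\le\Big(\frac14+\frac{C_0}{SH}\Big)B[t]+o(B[t])\quad\text{a.s.}$$

By (16),

$$u\,r[u]^2e[u]\le(1+o(1))\,4\kappa\,h[u]^2\Big|\sum_iX_i[u]\Big|^2 .$$

Hence $\limsup\bar e[t]\le(1+\varepsilon)\kappa$, which proves (b).

If $c=0$, this holds for every $\varepsilon$. Then $\bar e[t]/\kappa$ and $M[t]/B[t]$ both have upper limit at most 1, the latter by Theorem 2. By Theorem 1, their sum has lower limit at least 2. So both converge to 1. ∎

Since $\bar e[t]$ is a weighted average, the lower bounds also apply to $\limsup_t t\,r[t]e[t]$. When $r[t]\to0$, the pointwise bound of Theorem 2 therefore has the optimal order, and its constant is within a factor $6N$ of the best possible.

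### 5.2 Comparison of Performance

In the setting of [1], $\Sigma_i=J$, and (4) gives

$$s_i=d\sqrt{\frac2{d+2}},\qquad P_i=\sqrt{\frac2{d+2}}\,J^{-1},\qquad\kappa=\frac{Nd^2}{4(d+2)} .$$

The limiting trigger can then be written as

$$\frac{X_i^\top J^{-1}X_i}{2Nt}>V^*[t],\qquad V^*[t]=\frac d{2t\,r[t]} .$$

The left side is the quadratic approximation to the KL value of the buffer. The threshold depends on neither $N$ nor $\theta_0$. By (15) and (16), $e[t]\le(1+o(1))N^2V^*[t]$ a.s., which is a pathwise counterpart of Theorem 5 of [1]. When $r[t]\to0$, the weighted average of $e[t]/V^*[t]$ tends to $Nd/(2(d+2))$, which is only linear in $N$.

**Table 1** Performance guarantees. The first two rows assume a common data law in the model. The others allow different laws.

| Algorithm | Broadcasts | Error |
|---|---|---|
| VoIDS [1] | step cost tends to 0 | $\mathbb E\,e[t]\le N^2V^*$ |
| A-VoIDS [1] | regulated to $c$ per step | tends to 0, no rate given |
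| S-VoIDS, $r[t]=c$ | $M[t]\le(1+o(1))ct$ | $O(1/t)$ |
| S-VoIDS, $r[t]=t^{\beta-1}$, $0<\beta<1$ | $M[t]\sim t^\beta/\beta$ | $O(t^{-\beta})$, optimal average |
| S-VoIDS, $r[t]=(1+\log t)/t$ | $M[t]\sim\frac12\log^2t$ | $O(1/\log t)$, optimal average |

## 6 ANALYTICAL EVALUATION

The experiments in [1] use Poisson counts with unequal rates and temperature readings from biased sensors. The theorems of [1] assume a common law. This section evaluates the present results for sensors with unequal means.

### 6.1 Poisson Counts

Let $z_i[t]$ be Poisson with rate $\lambda_i>0$, and let $\bar\lambda$ be the average rate. For $d=1$, (4) gives $s(\sigma)=\sqrt{2\sigma/3}$. Here $J=\bar\lambda$, so

$$\kappa=\frac{\big(\sum_i\sqrt{\lambda_i}\big)^2}{12N\bar\lambda}\le\frac N{12}.$$

When $r[t]\to0$, the proof of Theorem 2 and Theorem 3(a) show that agent $i$ uses the fraction $s_i/S$ of the broadcasts. This fraction is proportional to $\sqrt{\lambda_i}$.

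### 6.2 Biased Gaussian Sensors

Take the model $\mathcal N(\theta,1)$ with a Gaussian prior, and let the data be $z_i[t]\sim\mathcal N(\mu_i,1)$. Then $\kappa=N/12$, whatever the biases. The original trigger, in contrast, repeatedly pays for the bias.

**Proposition 1** In this model, suppose $\mu_1\ne\mu_2$. The VoIDS rule of [1], with any fixed or adaptive thresholds bounded by a constant $V>0$, satisfies $\liminf_tM[t]/\sqrt t>0$ a.s.

**Proof** That rule maintains a posterior $\mathcal N(m,1/\nu)$ built from the broadcast measurements. A buffer of $n$ measurements with sum $w$ has VoI at least $(w-nm)^2/(2(\nu+n))$. At time $t$ we have $\nu+n\le\nu_0+Nt$, where $\nu_0$ is the prior precision.

Let $L=\lceil K\sqrt t\,\rceil$ with $K>16\sqrt{NV}/|\mu_1-\mu_2|$. Suppose that nobody broadcasts during steps $t,\dots,t+L$. Then $m$ is constant on this window. For large $t$, every agent has $|w-nm|\le2\sqrt{NVt}$ at both ends. Subtracting the two ends, and then the two agents, gives

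$$\Big|\sum_{u=t+1}^{t+L}(z_1[u]-z_2[u])\Big|\le8\sqrt{NVt}.$$

By the Gaussian tail bound and the Borel–Cantelli lemma, a.s. the left side is at least $L|\mu_1-\mu_2|/2$ for all large $t$. This contradicts the choice of $K$. So every late window of this form contains a broadcast, and the claim follows. ∎

On the same data, S-VoIDS drives the error to zero with $O(\log^2t)$ broadcasts.

## 7 CONCLUSION

For independent i.i.d. streams with finite variance and a regular exponential family model, shaped censoring tracks the centralized posterior with error $O(1/(t\,r[t]))$ almost surely, at every nonincreasing bandwidth with $t\,r[t]\to\infty$. When the bandwidth tends to zero, the weighted average error attains the constant $\kappa=S^2/(8N)$, and no broadcast protocol within the same budget improves it. The results count unquantized broadcasts, keep $N$ and $d$ fixed, and impose the budget asymptotically. The exact optimum at a fixed positive bandwidth and the best constant in the pointwise bound are not determined here.
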